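# Bias In, Bias Out? The Long Run of Retraining on Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Rambachan and Roth showed that an algorithm trained once on labels selected by a biased decision-maker can reverse that bias. A deployed algorithm, however, is retrained on labels that it helps to select. We determine where this loop leads. Suppose each person's treatment and label depend on the model only through that person's own score. Our main theorem shows that retraining on the accumulated data then descends a potential function. With any positive ridge penalty and almost every shrinkage target, it converges almost surely to a single self-confirming model. The feedback may be arbitrarily strong and discontinuous, and the model may be misspecified. We then trace human bias into the limit. When the algorithm advises the decision-maker, its scores reverse bias but the decisions inherit it. When it replaces the decision-maker, a saturated model erases bias, yet a correctly specified linear model can exclude an entire group forever.

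## 1 Introduction

Many algorithms learn from records that exist only because someone chose to create them. Contraband is found only if an officer searches, and job performance is observed only if a manager hires [2]. One might expect a prejudiced officer to produce a prejudiced algorithm. Rambachan and Roth [1] showed that the opposite can happen. An officer who searches a group on weaker evidence fills the data with innocent members of that group, and the algorithm learns to give them lower risk scores. They call this *bias reversal*.

Their analysis concerns the first model that is fitted. In practice that model changes who is searched, the new searches enter the data, and the model is fitted again. This loop is a central worry about algorithmic decisions [3]. In this paper, we ask whether it settles down and how much human bias remains when it does.

Our main result is that it settles down under two conditions. The model is refitted to all the data collected so far, and each person is affected only by their own score. Theorem 1 gives almost sure convergence of the deployed model itself. It allows hard thresholds, misspecified or group-blind features, logistic as well as squared loss, noisy or stereotyped officers, and biased labels. It places no bound on the strength of the feedback.

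The intuition is as follows. A new record pulls the coefficients along that person's feature vector. The expected strength of the pull depends on the model only through that person's score, so the pull is a gradient. The average pull over the population is then also a gradient, and a gradient cannot drive the model around a cycle. The difficulty is that thresholds put kinks in the potential, and the iterates may cross those kinks infinitely often.

We then study the bias that survives.

- **Advice.** If the algorithm advises a biased officer, its long-run scores reverse bias but the searches inherit it. Under log-concavity, at least half of the bias passes through (Theorem 2).
- **Automation.** If the algorithm takes over, its possible limits do not depend on the humans who trained it (Corollary 1). A saturated model reaches the correct rule with high probability (Theorem 3).
- **Entrenchment.** Human bias can still decide which limit is reached. In a correctly specified linear model, it can turn the hiring of every qualified applicant into the permanent exclusion of a group (Theorem 4).

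The closest work is on performative prediction. Perdomo et al. [4] prove that retraining converges when feedback is weak. Hardt [5] treats strong feedback with an affine structure, using suitable regularization or normalization. Perdomo [6] studies outcomes that respond to a person's own score and constructs a stable randomized predictor. Farina and Perdomo [7] show, for arbitrary feedback, that the uniform mixture of a no-regret learner's iterates is approximately stable. Theorem 1 shows that under own-score feedback the iterates of ordinary retraining converge, so that this mixture collapses to one model. Valdrighi, Valera and Raimundo [8] show that selective labels can mislead retraining and propose a robust alternative for weak feedback.

Our steady states are analogous to Berk–Nash equilibria [9], for which convergence is best understood with a one-dimensional parameter [10, 11]. That a greedy learner can become trapped is well known [12]. Our potential argument is in the spirit of fictitious play in games with identical interests [13], and the potential resembles the matching loss of [14]. Standard nonsmooth stochastic approximation uses a Sard-type condition to control all limit points [16, 17]. We do not assume one and argue directly.

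Our analysis leaves out manipulation of features and capacity constraints that link different people's decisions. Section 2 sets up the model and Section 3 gives the main results. Section 4 contains extensions and Section 5 an application to hiring. Longer proofs are in the Appendix.

## 2 A Model of Retraining on Biased Decisions

### 2.1 The population

One individual arrives in each period $t=1,2,\dots$, drawn independently from a fixed distribution of $(X,U,R,Y)$. As in [1], $X$ is recorded, $U$ is seen only by the officer, $R=1$ marks the disadvantaged group, and $Y\in\{0,1\}$ is the outcome. We call $Z=(X,R)$ the individual's *type* and write $m(z)=\mathbb E[Y\mid Z=z]$.

The algorithm uses features $\phi(Z)\in\mathbb R^d$ with $\|\phi\|\le1$. A model $w\in\mathbb R^d$ gives the individual the score $a=\langle w,\phi(Z)\rangle$. The features need not include $R$, and no model need equal $m$.

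### 2.2 Police decisions

Let $S_t=1$ if a labeled record is created in period $t$, and let $Y_t$ be its label.

**Assumption 1 (own-score feedback).** There are measurable functions $p=(p_0,p_1)$ such that, given the past, the type $Z_t=z$ and the score $a$, a record with label $y$ is created with probability $p_y(a,z)$.

**Assumption 2 (bounded variation).** On each bounded interval, the total variation of $p_y(\cdot,z)$ is bounded by an integrable function of $z$.

There are two leading cases. Under *advice*, the officer combines the score with a private index $V$ and searches according to

$$S=1\{V+\beta a\ge c-\tau R\}. \tag{1}$$

Here $\beta$ is the weight on the score and $\tau\ge0$ is taste-based bias. The model of [1] has $\beta=0$ and $V=\mathbb E[Y\mid X,U,R]$. Under *automation*,

$$S=1\{a\ge c\}. \tag{2}$$

In both cases $p_y$ is monotone in $a$, so Assumption 2 holds automatically. This remains true if $V$ reflects noise or stereotypes, or if labels are distorted in a way that does not depend on the score. The assumptions also allow the score to change the outcome itself. Theorem 1 covers all of these possibilities. In the results about bias, labels are accurate.

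### 2.3 The retraining problem

The data scientist starts with the records from $n\ge1$ earlier human decisions, which may be arbitrary. After period $t$ she deploys a minimizer $w_t$ of

$$L_t(w)=\sum_{\text{records }i\text{ so far}}\ell(\langle w,\phi(Z_i)\rangle,Y_i)+\frac{\lambda(n+t)}2\|w-w^\circ\|^2 .$$

The loss $\ell(a,y)$ is convex in $a$ with a Lipschitz derivative $\ell'$. The penalty is $\lambda\ge0$, and $w^\circ$ is the shrinkage target. When $\lambda=0$ we take $\ell=(a-y)^2/2$ and the minimizer of least norm. Let $A_t$ be the sum of $\phi\phi^\top$ over the records. We use the following condition.

**(C)** Either $\lambda>0$, or $\lambda=0$ and $\liminf_t\lambda_{\min}(A_t)/t>0$.

Let $\mathcal P(a,z)$ be the convex hull of $p(a-,z)$, $p(a,z)$ and $p(a+,z)$. A model $w$ is **self-confirming** if it minimizes

$$v\mapsto \mathbb E\Big[\sum_y\bar p_y(Z)\,\ell(\langle v,\phi(Z)\rangle,y)\Big]+\frac\lambda2\|v-w^\circ\|^2$$

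for some measurable $\bar p$ with $\bar p(z)\in\mathcal P(\langle w,\phi(z)\rangle,z)$ almost surely. In words, $w$ is the best fit to the data that it generates, with ties broken suitably for people who sit exactly on a threshold. Without ties, this is performative stability [4].

## 3 Baseline results

### 3.1 Convergence

Define

$$g(a,z)=\sum_y p_y(a,z)\,\ell'(a,y),$$

$$G(w)=\mathbb E\big[g(\langle w,\phi(Z)\rangle,Z)\,\phi(Z)\big]+\lambda(w-w^\circ),$$

$$\Phi(w)=\mathbb E\int_0^{\langle w,\phi(Z)\rangle}g(a,Z)\,da+\frac\lambda2\|w-w^\circ\|^2 .$$

The vector $G(w)$ is the expected gradient of the next period's contribution to the loss when $w$ is deployed. If $p$ is continuous in the score, then $G=\nabla\Phi$. The potential $\Phi$ is generally neither smooth nor convex, and it differs from the loss that the data scientist is minimizing.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely on the event that (C) holds.*

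1. *$\Phi(w_t)$ converges, and $\max_{t\le t'\le2t}\|w_{t'}-w_t\|\to0$.*
2. *The sequence $w_t$ is bounded, and each of its limit points is self-confirming.*

*Moreover:*

3. *If $\lambda>0$, then for Lebesgue-almost every $w^\circ$ there are finitely many self-confirming models, and $w_t$ converges almost surely to one of them.*

*Proof.* See the Appendix. □

The penalty may be arbitrarily small relative to the feedback, and some types may never be searched. Parts 1 and 2 hold for every $w^\circ$.

**Corollary 1.** *Under automation with $\lambda>0$ and almost every $w^\circ$, the model converges almost surely to a point of a finite set that does not depend on the human decisions in the training data.*

*Proof.* The historical records do not enter the definition of a self-confirming model. □

With squared loss, the potential under automation is, up to a constant and the penalty,

$$\tfrac12\,\mathbb E\big[(Y-\max\{\langle w,\phi(Z)\rangle,c\})^2\big].$$

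Retraining on selected labels thus performs a censored regression on the *whole* population, much like the iterative algorithm of [15]. Human bias affects only which stationary point is reached.

### 3.2 Bias inheritance under advice

Now let the officer follow (1) with $\beta>0$. Let $V$ have a continuous distribution given $Z$, and define the hit rate

$$H(\theta,z)=\mathbb E[Y\mid V\ge\theta,\ Z=z].$$

Assume that $\mathbb P(V\ge c\mid Z)\ge s_0>0$ and that $H(\cdot,z)$ is nondecreasing. The latter is the static bias reversal property of [1]. For each type $z=(x,r)$, the equation

$$a=H(c-\tau r-\beta a,z)$$

has a unique solution $a^*_\tau(z)\in[0,1]$, because its right side is continuous and nonincreasing in $a$. The corresponding threshold on $V$ is $\theta^*_\tau(z)=c-\tau r-\beta a^*_\tau(z)$.

The next result applies to any learning algorithm. Let $f_t$ be the $[0,1]$-valued score function it deploys in period $t$, and let

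$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}S_t\big[(Y_t-f_t(Z_t))^2-(Y_t-a_\tau^*(Z_t))^2\big].$$

**Theorem 2.** *Every learning algorithm satisfies*

$$\sum_{t\le T}\mathbb E\big[(f_t(Z_t)-a^*_\tau(Z_t))^2\big]\le \mathrm{Reg}_T/s_0 .$$

*For $r=0$, neither $a^*_\tau$ nor $\theta^*_\tau$ depends on $\tau$. For $r=1$ and $\tau<\tau'$,*

$$a^*_{\tau'}\le a^*_\tau,\qquad 0<\theta^*_\tau-\theta^*_{\tau'}\le\tau'-\tau .$$

*If $H(\cdot,z)$ is $L$-Lipschitz, then $\theta^*_\tau-\theta^*_{\tau'}\ge(\tau'-\tau)/(1+\beta L)$.*

*Proof.* Condition on the past and on $Z_t=z$. Write $a=f_t(z)$, $a^*=a^*_\tau(z)$ and $h=H(c-\tau r-\beta a,z)$. A search occurs with probability at least $s_0$. Given a search, the expected excess loss is

$$(h-a)^2-(h-a^*)^2=(a-a^*)^2+2(a-a^*)(a^*-h).$$

The last term is nonnegative because $H$ is nondecreasing. Summing over $t$ proves the first claim. The others follow by differencing the identity $\theta^*_\tau+\beta H(\theta^*_\tau,z)=c-\tau r$. □

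Every algorithm with sublinear regret against $a^*_\tau$ therefore has the same long-run behavior. More bias lowers the group's scores, but it also lowers the group's threshold, so more of its members are searched.

The Lipschitz bound holds with $L=1$ in a natural case. Let $V=\mu+\epsilon$, where $\mu=\mathbb E[Y\mid X,U,R]$ and the noise $\epsilon$ is independent of $(U,Y)$ given $Z$. Suppose both $\mu$ and $\epsilon$ have log-concave densities given $Z$. Efron's theorem [18] says that the conditional mean of each, given their sum, is nondecreasing in the sum. Hence $H(\theta)=\mathbb E[\mu\mid V\ge\theta]$ and $\mathbb E[\epsilon\mid V\ge\theta]$ are both nondecreasing. Their sum minus $\theta$ is the mean residual life of a log-concave variable, which is nonincreasing. So $H$ is 1-Lipschitz, and for $\beta\le1$ **the algorithm undoes at most half of the bias**.

If the algorithm instead predicts $S$ or $SY$ on everyone, the right side of the fixed-point equation is nondecreasing in both $a$ and $\tau$. Its lowest and highest fixed points are then nondecreasing in $\tau$ [19]. At those fixed points the threshold falls at least one for one with bias.

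### 3.3 Bias erasure under automation

Now let decisions follow (2). Suppose there are finitely many types, each with positive probability, and that the model is *saturated*. That is, a type's score is the mean of its labels so far. A type with no labels is selected.

The history consists of $n$ independent human decisions. Let $\pi(z)=\mathbb P(Z=z,S=1)$ under the human rule. We require only that selection is positive:

$$\mathbb E[Y\mid Z=z,S=1]\ge m(z).$$

The taste-based discriminator of [1] satisfies this at every level of bias.

**Theorem 3.**

1. *Almost surely, each type with $m(z)<c$ is selected only finitely often. A type with $m(z)=c+\Delta>c$ is selected at every arrival with probability at least $1-\exp(-n\pi(z)\Delta^2/2)$.*
2. *Suppose the history comes from a manager who hires when $\mathbb E[Y\mid X,U,R]\ge c+\tau R$. For a type with $r=1$ and $m(z)>c$, the probability of permanent exclusion is nondecreasing in $\tau$ on the range $\tau\ge m(z)-c$.*

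*Proof.* If a type with $m(z)<c$ were selected infinitely often, its score would converge to $m(z)$, which is a contradiction.

Now let $m(z)=c+\Delta$, and condition on the number $N$ of historical records of this type. Its labels, listed with the historical ones first, are independent with means at least $m(z)$. By Hoeffding's lemma,

$$\exp\Big(4\Delta\sum_{i\le k}(m(z)-Y_i)-2\Delta^2k\Big)$$

is a supermartingale in $k$. A rejection after $k\ge N$ labels takes it above $e^{2\Delta^2N}$. By Ville's inequality, this has probability at most $e^{-2\Delta^2N}$. Averaging over the binomial $N$ and using $1-e^{-2\Delta^2}\ge\Delta^2/2$ proves part 1.

For part 2, the type is hired until its surplus $b=\sum_i(Y_i-c)$ is negative, and never afterwards. Let $\psi(b)$ be the probability of exclusion from initial surplus $b$. It is nonincreasing. If $Y$ is Bernoulli with mean $m(z)$, then $\mathbb E\,\psi(b+Y-c)\le\psi(b)$, with equality when $b\ge0$. The inequality therefore also holds for any larger mean. Condition on the characteristics $(X,U,R)$ in the history. Lowering $\tau$ within the stated range adds independent labels with means at least $m(z)$, and each addition weakly lowers $\mathbb E\,\psi$. □

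The selection effect behind bias reversal makes the algorithm optimistic, so it corrects its own errors without deliberate exploration. Part 2 shows that the risk which remains has the opposite sign to the static result in [1]. For qualified types near the cutoff, more bias makes permanent exclusion more likely.

**Table 1: Summary of long-run effects**

| Role of algorithm | Prediction exercise | Effect of human bias |
|---|---|---|
| Advice | $Y$ on selected sample | Scores reverse it; decisions inherit part of it |
| Advice | $S$ or $SY$ on full sample | Inherited at least one for one at the extreme steady states |
| Automation | Saturated model | Erased with high probability |
| Automation | Linear model | Can be entrenched (Section 5) |

## 4 Extensions

### 4.1 When labels dry up and there is no penalty

Condition (C) can fail for ordinary least squares if a group stops being selected. For Lipschitz responses, a form of convergence survives without (C).

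**Proposition 1.** *Let $\lambda=0$ and let $A_0$ be invertible. Suppose $p(\cdot,z)$ is Lipschitz on bounded intervals, uniformly in $z$. Then the following hold almost surely on the event that $w_t$ is bounded. The potential $\Phi(w_t)$ converges. For each $\varepsilon>0$, the fraction of periods $t\le T$ in which $w_t$ is farther than $\varepsilon$ from the self-confirming set tends to zero. With finitely many types, $w_t$ is always bounded.*

*Proof.* See the Appendix. □

We have not settled the general case in which the response is discontinuous and (C) also fails.

### 4.2 Advice from a misspecified model

The potential also gives a comparative static that needs neither correct specification nor positive selection. Consider (1) with $\beta>0$, $\lambda=0$ and integrable $V$. Suppose $R=\langle w_R,\phi(Z)\rangle$ for some vector $w_R$.

In terms of $v=w+(\tau/\beta)w_R$, the officer searches when $V+\beta\langle v,\phi\rangle\ge c$. The disadvantaged group's expected margin over this threshold is

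$$\Gamma(v)=\mathbb E\big[R\,(V+\beta\langle v,\phi\rangle-c)_+\big].$$

**Proposition 2.** *Let $\tau<\tau'$. If $v$ and $v'$ minimize the corresponding potentials over a common set, then $\Gamma(v')\ge\Gamma(v)$.*

*Proof.* Define

$$s(u,z)=\mathbb P(V+\beta u\ge c\mid z),\qquad q(u,z)=\mathbb E[Y1\{V+\beta u\ge c\}\mid z].$$

With $u=a+\tau r/\beta$, we have $g(a,z)=(u-\tau r/\beta)\,s(u,z)-q(u,z)$. Integrating gives

$$\Phi=\Psi(v)-\tau\Gamma(v)/\beta^2+\text{a term independent of }v,$$

where $\Psi$ does not depend on $\tau$. Add the two optimality inequalities. □

The common set may be a neighborhood of a local minimum. At such minima, more bias cannot lower the search probability of every type in the group.

### 4.3 Spillovers

Assumption 1 cannot be dropped.

**Proposition 3.** *There is a saturated least-squares model with two types, in which every label is recorded and (C) holds almost surely, but each type's label depends on both scores. In this model, almost surely,*

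$$\limsup_t\max_{t\le t'\le2t}\|w_{t'}-w_t\|>0 .$$

*Proof.* See the Appendix. □

## 5 Application: Hiring with a Linear Model

Corollary 1 leaves open how much the choice among limits can matter. We show that it can decide the fate of a whole group, even with unlimited historical data.

Consider the applicants with $R=1$. The algorithm fits an intercept and a slope for this group by ordinary least squares and hires when the score is at least $c=1/2$. The feature $x$ equals $-1,0,1$ with probabilities $1/5,1/5,3/5$, and

$$m(x)=3/8+x/4 .$$

The model is correctly specified, and exactly the applicants with $x=1$ should be hired.

The history comes from a manager who sees $n$ applicants and hires when $\mu=\mathbb E[Y\mid X,U,R]\ge1/2+\tau$. For a small $\varepsilon>0$, let $\mu$ be distributed as follows.

| $x$ | Distribution of $\mu$ |
|---|---|
| $-1$ | $1$ with probability $1/8$; otherwise $0$ |
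| $0$ | $0.7$ with probability $\varepsilon$; otherwise the constant below $1/2$ that gives mean $3/8$ |
| $1$ | $0.7$ with probability $\varepsilon^2$; $2/3$ with probability $15/16-1.05\varepsilon^2$; otherwise $0$ |

**Theorem 4.** *Fix a sufficiently small $\varepsilon$. Each of the following holds with probability tending to one as $n\to\infty$.*

1. *If $\tau=0$, the retrained algorithm hires every applicant with $x=1$.*
2. *If $\tau=0.18$, it never hires an applicant with $x=1$, and after finitely many periods it never again hires anyone from the group.*

*Proof.* See the Appendix. □

Static bias reversal holds here: for each $x$, the expected label of a hire is at least as high under the biased manager. But that manager hires so few applicants with $x=1$ that their score is set by extrapolation from the other types. Retraining corrects the scores of those other types without ever testing the extrapolation. By Theorem 3, a saturated model trained on the same data would, with probability tending to one, hire every applicant with $x=1$.

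## 6 Conclusion

Retraining under own-score feedback descends a potential, and so it converges under far weaker conditions than contraction arguments require. What it converges to depends on how the algorithm is used. An adviser's scores can move against a human's bias while the resulting decisions still carry most of it. An automated rule can erase the bias or make it permanent, depending on whether the model extrapolates across types. An audit of the first fitted model can therefore give the wrong sign for the long-run effect of biased training data.

## A Proofs of Additional Results

### A.1 Proof of Theorem 1

On any bounded interval of scores, $g$ is bounded and $g(\cdot,z)$ has total variation bounded by an integrable function of $z$. Let $\nu_z$ be the Stieltjes measure of its variation function on that interval. Then

$$|g(a,z)-g(a',z)|\le\nu_z([a,a'])\quad\text{for }a<a',$$

and the total mass $|\nu_z|$ has an integrable bound.

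The proof rests on a deterministic lemma. It says that $\Phi$ can rise only by a summable amount each time the sample doubles.

**Lemma 1.** *Fix $M,K,\gamma>0$. There is a constant $C$ such that the following holds for all sufficiently large $T$. Let $1\le N\le T$, and let $x_0,\dots,x_N$ have norm at most $M$ and satisfy*

$$\|x_i-x_{i-1}\|\le K/T, \tag{3}$$

$$\Big\langle\sum_{r=i}^{j-1}G(x_r),\,x_j-x_i\Big\rangle\le-\gamma T\|x_j-x_i\|^2+K\Big(T^{2/3}+\frac{(j-i)^2}T\Big)\|x_j-x_i\| \tag{4}$$

*for all $0\le i<j\le N$. Then*

$$\Phi(x_N)-\Phi(x_0)+\frac\gamma4\|x_N-x_0\|^2\le\frac{C}{(\log T)^2}.$$

*Proof.* Put $x_i=x_0$ for $i<0$ and $x_i=x_N$ for $i>N$. For $1\le k\le T$, define

$$\Delta_{i,k}=x_{i+k}-x_i,\qquad \mathcal E(k)=\frac T{k^2}\sum_i\|\Delta_{i,k}\|^2 .$$

Sums over $i$ run over $-k<i<N$ and have at most $2T$ terms. Let $D=\Phi(x_N)-\Phi(x_0)$. Since $\sum_i\Delta_{i,k}=k(x_N-x_0)$, Cauchy–Schwarz and (3) give

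$$\tfrac12\|x_N-x_0\|^2\le\mathcal E(k)\le2K^2. \tag{5}$$

*Step 1: descent at each scale, up to an error.* For a type $z$, write $a_i=\langle x_i,\phi(z)\rangle$. Let $\bar g$ and $\bar G$ be the averages of $g(a_r,z)$ and $G(x_r)$ over $r\in[i,i+k-1]\cap[0,N-1]$. Define

$$\rho_{i,k}(z)=\int_{a_i}^{a_{i+k}}(g(a,z)-\bar g)\,da,\qquad \mathrm{Err}(k)=\frac1k\sum_i\mathbb E|\rho_{i,k}(Z)| .$$

The penalty is quadratic, so by (3),

$$\Phi(x_{i+k})-\Phi(x_i)\le\langle\bar G,\Delta_{i,k}\rangle+\mathbb E|\rho_{i,k}(Z)|+\lambda(Kk/T)^2 .$$

Let $k'\le k$ be the number of indices in the average. Divide (4) by $k'$ and use $\|\Delta_{i,k}\|\le Kk'/T$. This gives

$$\langle\bar G,\Delta_{i,k}\rangle\le-\frac{\gamma T}k\|\Delta_{i,k}\|^2+\frac{K^2}T\Big(T^{2/3}+\frac{k^2}T\Big).$$

The increments of $\Phi$ sum over $i$ to $kD$. Hence

$$D+\gamma\mathcal E(k)\le\mathrm{Err}(k)+C_1T^{-1/12}\qquad\text{for }T^{3/4}\le k\le T^{11/12}. \tag{6}$$

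*Step 2: the errors are summable across scales.* We claim that for all $1\le l,k_0\le T$,

$$\sum_{k=k_0}^T\frac{\mathrm{Err}(k)}k\le C_2\Big(\sqrt{\mathcal E(l)}+\frac l{k_0}\Big). \tag{7}$$

Let $J_{i,k}$ be the smallest interval containing $a_i,\dots,a_{i+k}$. Then

$$|\rho_{i,k}(z)|\le|a_{i+k}-a_i|\,\nu_z(J_{i,k})\le\int\big(|a_i-b|+|a_{i+k}-b|\big)1\{b\in J_{i,k}\}\,\nu_z(db).$$

Define

$$h_i=\sup_{k\ge k_0}\frac1k\max_{|r|\le k}\|x_{i+r}-x_i\| .$$

Fix $i$ and $b$, and let $k^*$ be the least $k\ge k_0$ with $b\in J_{i,k}$, if there is one. Then $|a_i-b|\le k^*h_i$ and $\sum_{k\ge k^*}k^{-2}\le2/k^*$. So

$$\sum_{k\ge k_0}k^{-2}|a_i-b|\,1\{b\in J_{i,k}\}\le2h_i .$$

The same argument applies with the right endpoint $i+k$ held fixed. Integrating over $b$ and then over $z$, the left side of (7) is at most a constant times $\sum_{-T<i<2T}h_i$.

To bound $h_i$, consider the moving average $\bar x_i=l^{-1}\sum_{r=0}^{l-1}x_{i+r}$. It lies within $Kl/T$ of $x_i$, and its increments have norms $u_i=\|\Delta_{i,l}\|/l$. Therefore

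$$h_i\le\frac{2Kl}{Tk_0}+3u_i^*,\qquad u_i^*=\sup_{k\ge0}\frac1{2k+1}\sum_{|j-i|\le k}u_j .$$

The Hardy–Littlewood inequality [20] states that $\sum_i(u_i^*)^2\le C_0\sum_iu_i^2$ for an absolute constant $C_0$. Here $\sum_iu_i^2=\mathcal E(l)/T$. Applying Cauchy–Schwarz over the at most $3T$ indices gives (7).

*Step 3: iteration over scales.* Let

$$\theta_0=D/\gamma+\|x_N-x_0\|^2/4 .$$

If $\gamma\theta_0\le2C_1T^{-1/12}$, the lemma holds. Otherwise put $q(k)=\theta_0+\mathcal E(k)$. By (5) and (6),

$$\mathrm{Err}(k)\ge\gamma q(k)/2\qquad\text{for }T^{3/4}\le k\le T^{11/12}.$$

Also $q\le Q$ for a constant $Q$, because $\Phi$ is bounded on the ball of radius $M$. Let $B=\max\{1,\,2\sqrt Q,\,12C_2/\gamma\}$.

Suppose $0<\theta\le Q$, $y\le T^{11/12}$, and $q\ge\theta$ at all integers in $[T^{3/4},y]$. Let $s=B/\sqrt\theta\ge2$. We claim that $q\ge4\theta$ at all integers in $[T^{3/4},ye^{-2s}]$.

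Take such an integer $l$ and put $k_0=\lceil ye^{-s}\rceil$. Then

$$\sum_{k_0\le k\le y}\frac1k\ge s-\log2\ge\frac s2,\qquad \frac l{k_0}\le e^{-s}\le\sqrt\theta .$$

So (7) gives

$$\frac{\gamma B}4\sqrt\theta\le C_2\big(\sqrt{q(l)}+\sqrt\theta\big).$$

Hence $q(l)\ge4\theta$, which proves the claim.

Apply the claim repeatedly, starting from $\theta=\theta_0$ and $y=T^{11/12}$. The successive values of $s$ halve, so the right endpoint never falls below $T^{11/12}e^{-4B/\sqrt{\theta_0}}$. If this were at least $2T^{3/4}$, we would have $q(\lceil T^{3/4}\rceil)\ge4^j\theta_0$ for every $j$, which is impossible. Thus

$$4B/\sqrt{\theta_0}>\tfrac16\log T-\log2,$$

and the lemma follows. □

**Proof of part 1.** Write $L_r=L_{r-1}+\ell_r$. By Assumption 1, $\nabla\ell_r(w_{r-1})$ has conditional mean $G(w_{r-1})$ given the past. For each integer $M$, the martingale

$$\sum_{r\le t}\big(\nabla\ell_r(w_{r-1})-G(w_{r-1})\big)1\{\|w_{r-1}\|\le M\}$$

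has bounded increments. By Azuma's inequality and Borel–Cantelli, it is almost surely $o(t^{2/3})$. Fix a sample path on which this holds for every $M$ and on which (C) holds.

There is then $\gamma>0$ such that $L_t$ is $\gamma t$-strongly convex for all large $t$. Hence

$$\|w_t-w^\circ\|\le\|\nabla L_t(w^\circ)\|/(\gamma t),$$

which is bounded. Choose an integer $M\ge\sup_t\|w_t\|$.

For large $t<t'$, we have $\nabla L_t(w_t)=\nabla L_{t'}(w_{t'})=0$. Therefore

$$\Big\langle\sum_{r=t+1}^{t'}\nabla\ell_r(w_{t'}),\,w_{t'}-w_t\Big\rangle=-\big\langle\nabla L_t(w_{t'})-\nabla L_t(w_t),\,w_{t'}-w_t\big\rangle\le-\gamma t\|w_{t'}-w_t\|^2 .$$

Taking $t'=t+1$ shows that $\|w_{t+1}-w_t\|=O(1/t)$.

Now let $T\le t<t'\le2T$. Replacing each $\nabla\ell_r(w_{t'})$ by $\nabla\ell_r(w_{r-1})$ changes the sum by $O((t'-t)^2/T)$. Replacing these in turn by $G(w_{r-1})$ changes it by $o(T^{2/3})$. So $x_i=w_{T+i}$ satisfies (3) and (4), with $K$ independent of $T$. Lemma 1 gives, for all large $T$ and all $T\le T'\le2T$,

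$$\Phi(w_{T'})+\frac\gamma4\|w_{T'}-w_T\|^2\le\Phi(w_T)+\frac C{(\log T)^2}. \tag{8}$$

Chain (8) along $T,2T,4T,\dots$. For every $T'\ge T$,

$$\Phi(w_{T'})\le\Phi(w_T)+\sum_{j\ge0}\frac C{(\log T+j\log2)^2}=\Phi(w_T)+O(1/\log T).$$

Thus $\limsup\Phi(w_t)\le\liminf\Phi(w_t)$, and the bounded sequence $\Phi(w_t)$ converges. Returning to (8) proves the rest of part 1.

**Proof of part 2.** By part 1, $\max_{\varepsilon t\le r\le t}\|w_r-w_t\|\to0$ for every $\varepsilon>0$. Since the sequence is bounded,

$$\frac1t\sum_{r\le t}\|w_{r-1}-w_t\|\to0. \tag{9}$$

Using (9) and the martingale bound,

$$0=\frac1t\nabla L_t(w_t)=\frac1t\sum_{r\le t}G(w_{r-1})+o(1).$$

Let $w_{t_k}\to w^*$, and put

$$\bar p^k(z)=\frac1{t_k}\sum_{r\le t_k}p(\langle w_{r-1},\phi(z)\rangle,z).$$

By (9) and the Lipschitz continuity of $\ell'$,

$$\mathbb E\Big[\sum_y\bar p^k_y(Z)\,\ell'(\langle w^*,\phi\rangle,y)\,\phi\Big]+\lambda(w^*-w^\circ)\to0 .$$

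Functions of bounded variation have one-sided limits. So (9) also shows that the distance from $\bar p^k(z)$ to $\mathcal P(\langle w^*,\phi(z)\rangle,z)$ tends to zero for almost every $z$.

Let $\bar p$ be a weak $L^2$ limit point of $\bar p^k$. By Mazur's lemma, $\bar p(z)$ lies in this closed convex set almost surely. The last display then gives the first-order condition for the convex problem that defines a self-confirming model.

**Proof of part 3.** Let $\mathcal G(w)$ be the set of vectors

$$\mathbb E\Big[\sum_y\bar p_y(Z)\,\ell'(\langle w,\phi\rangle,y)\,\phi\Big]+\lambda w,$$

as $\bar p$ ranges over the tie-breaking rules allowed at $w$. This set does not depend on $w^\circ$, and $w$ is self-confirming exactly when $\lambda w^\circ\in\mathcal G(w)$. For fixed $w^\circ$, strong convexity makes the self-confirming set bounded. It therefore suffices to show that, for each $M$, almost every $\xi\in\mathbb R^d$ belongs to $\mathcal G(w)$ for only finitely many $w$ with $\|w\|\le M$.

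To absorb the term $\lambda w$, add $d$ artificial types of mass one, with the standard basis vectors as features and with $g(a,z)=\lambda a$. Call the resulting finite measure $\tilde P$.

Cover the ball with grid cubes $Q$ of side $\varepsilon\le1/(2\sqrt d)$ and centers $w_Q$. Let $\omega_Q(z)$ be the oscillation of $g(\cdot,z)$ over the scores within $\sqrt d\,\varepsilon$ of $\langle w_Q,\phi(z)\rangle$. It is measurable after completing the measure. The union of $\mathcal G(w)$ over $w\in Q$ lies in a translate of the compact zonoid

$$K_Q=\Big\{\int\eta(z)\,\omega_Q(z)\,\phi(z)\,d\tilde P(z):\ |\eta|\le1\Big\}.$$

The volume formula for zonoids [21] states that

$$\operatorname{vol}K_Q=\frac{2^d}{d!}\int\big|\det(\phi(z_1),\dots,\phi(z_d))\big|\prod_j\omega_Q(z_j)\,d\tilde P^{\otimes d}.$$

Fix $z_1,\dots,z_d$ with nonzero determinant, and fix numbers $b_1,\dots,b_d$. The cubes with $|\langle w_Q,\phi(z_j)\rangle-b_j|\le\sqrt d\,\varepsilon$ for all $j$ lie in a parallelepiped of volume $(3\sqrt d\,\varepsilon)^d/|\det|$. So there are at most $(3\sqrt d)^d/|\det|$ of them. Integrating each $b_j$ against $\nu_{z_j}$ gives

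$$|\det|\sum_Q\prod_j\omega_Q(z_j)\le(3\sqrt d)^d\prod_j|\nu_{z_j}| .$$

Consequently $\sum_Q\operatorname{vol}K_Q$ is bounded uniformly in $\varepsilon$.

Let $N_\varepsilon(\xi)$ be the number of translated zonoids that contain $\xi$. By Fatou's lemma along a sequence $\varepsilon\to0$, we have $\liminf N_\varepsilon(\xi)<\infty$ for almost every $\xi$. Any finite collection of distinct solutions of $\xi\in\mathcal G(w)$ lies in distinct cubes once $\varepsilon$ is small. So there are only finitely many solutions.

Finally, a bounded sequence with vanishing increments and finitely many limit points converges. □

### A.2 Proof of Proposition 1

Write $\phi_t=\phi(Z_t)$, and define

$$\xi_t=S_t(\langle w_{t-1},\phi_t\rangle-Y_t)\phi_t,\qquad q_t=\phi_t^\top A_{t-1}^{-1}\phi_t .$$

The Sherman–Morrison formula gives

$$\delta_t:=w_t-w_{t-1}=-\frac{A_{t-1}^{-1}\xi_t}{1+q_t},\qquad \eta_t:=\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}=\frac{S_t\|A_{t-1}^{-1}\phi_t\|^2}{1+q_t}.$$

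Stop the process when $\|w_t\|$ first exceeds $M$. Up to that time the steps are bounded. Since $q_t\le\|A_{t-1}^{-1}\phi_t\|$, both $\|\delta_t\|^2$ and $\|\delta_t+A_{t-1}^{-1}\xi_t\|$ are at most a constant times $\eta_t$. The gradient $G=\nabla\Phi$ is Lipschitz on bounded sets, so

$$\Phi(w_t)\le\Phi(w_{t-1})-G(w_{t-1})^\top A_{t-1}^{-1}\xi_t+C\eta_t .$$

The conditional mean of $\xi_t$ is $G(w_{t-1})$. Hence the stopped process

$$\Phi(w_t)+C\operatorname{tr}A_t^{-1}+\sum_{r<t}G(w_r)^\top A_r^{-1}G(w_r)$$

is a supermartingale that is bounded below, and so it converges. The trace is monotone. It follows that the sum is finite and that $\Phi(w_t)$ converges.

Because $A_r\preceq(n+r)I$, we have $\sum_r\|G(w_r)\|^2/(n+r)<\infty$. Kronecker's lemma gives $T^{-1}\sum_{r\le T}\|G(w_r)\|^2\to0$. The self-confirming models are the zeros of the continuous map $G$, so compactness gives the claim about the fraction of periods. Take the union over integers $M$.

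With finitely many types, the Cauchy–Binet formula expresses $w_t$ as a convex combination of exact fits to the mean labels of $d$ types with linearly independent features. These fits are uniformly bounded. □

### A.3 Proof of Proposition 3

Take two equally likely types, with the standard basis vectors as features. Let $x=w-(\frac12,\frac12)$ and $u=x/\|x\|$, with $u=(1,0)$ at $x=0$. Let $J$ be rotation by a right angle. Give type $j$ the label 1 with probability

$$\tfrac12+\tfrac14(u+Ju)_j .$$

Each coordinate of $w_t$ is a sample mean based on $(\frac12+o(1))t$ labels. So the increment $\delta_t=x_t-x_{t-1}$ has conditional mean

$$\frac1t\Big(\frac{u_{t-1}+Ju_{t-1}}4-x_{t-1}+o(1)\Big).$$

Also $\sum_t\|\delta_t\|^2$ is bounded by a constant. Hence the martingale parts of $\sum_t\delta_t$ and $\sum_t\langle u_{t-1},\delta_t\rangle$ converge almost surely.

Suppose the displacement over $[t,2t]$ tends to zero. Along a subsequence, the iterates on these intervals then converge uniformly to some $x^*$. If $x^*\ne0$, the displacement along $Jx^*/\|x^*\|$ tends to $(\log2)/4$, a contradiction. If $x^*=0$, the inequality $\|x_r\|-\|x_{r-1}\|\ge\langle u_{r-1},\delta_r\rangle$ shows that the norm rises by at least $(\log2)/4-o(1)$, again a contradiction. □

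### A.4 Proof of Theorem 4

Subtract $1/2$ from all labels and scores, so that type $x$ is hired when its fitted value $f_x$ is nonnegative. Let $n_x$ be its current number of records, $b_x$ the sum of its centered labels, and $y_x=b_x/n_x$. With $(\alpha_{-1},\alpha_0,\alpha_1)=(1,-2,1)$, least squares gives

$$f_x=y_x-\frac{\alpha_x\kappa}{n_x},\qquad \kappa=\frac{y_{-1}-2y_0+y_1}{1/n_{-1}+4/n_0+1/n_1}. \tag{10}$$

All statements below hold with probability tending to one as $n\to\infty$ with $\varepsilon$ fixed. Constants in $O(\cdot)$ do not depend on $\varepsilon$.

*The unbiased manager.* Let $\sigma_x=\mathbb E[S(Y-m(x))1\{X=x\}]$ under the manager's rule. From the table,

$$\sigma_{-1}=7/320,\qquad \sigma_0\ge0,\qquad \sigma_1\ge3/128>\sigma_{-1}.$$

Each $n_x$ starts at order $n$, and later labels of type $x$ are independent with mean $m(x)$. By the strong law, uniformly over all periods,

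$$y_x=m(x)-\tfrac12+\frac{n\sigma_x}{n_x}+o(1).$$

Ignore the $o(1)$ terms for a moment. Since $m$ is linear, (10) gives $\kappa\le n\sigma_1$, and so $f_1\ge m(1)-\frac12=\frac18$. The coefficients of the $y_x$ in $f_1$ are bounded. Hence $f_1\ge\frac18-o(1)$ in every period, and every applicant with $x=1$ is hired.

*The biased manager.* Initially, up to factors $1+o(1)$,

$$n_{-1}=n/40,\qquad n_0=\varepsilon n/5,\qquad n_1=3\varepsilon^2n/5,\qquad y_{-1}=1/2,\qquad y_0=y_1=0.2 .$$

Consider the modified process that never hires type 1, so that $n_1$ and $b_1$ stay fixed. We show that $f_1<0$ at all times in this process. It therefore coincides with the actual one.

Let $B=b_0+2b_1$. From (10) and $f_1=2f_0-f_{-1}$,

$$(n_0+4n_1)f_0=B+2n_1f_{-1},\qquad (n_0+4n_1)f_1=2B-n_0f_{-1}, \tag{11}$$

$$|f_{-1}-y_{-1}|\le2n_1/n_{-1}=O(\varepsilon^2). \tag{12}$$

The quantity $B$ changes only when type 0 is hired, by independent steps with mean $-1/8$. Over its first $n$ steps, this walk stays within $o(n)$ of its mean path. By (11) and (12), hiring type 0 requires $B\ge-2n_1$. Since $B$ starts at $O(\varepsilon n)$, only $O(\varepsilon n)$ applicants of type 0 are ever hired. Thus $n_0=O(\varepsilon n)$ at all times, and $B$ never exceeds an earlier value by more than $o(n)$.

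During the first $\sqrt\varepsilon\,n$ arrivals, $y_{-1}\ge\frac12-O(\sqrt\varepsilon)$. So $f_{-1}\ge0.45$ when $\varepsilon$ is small. Also

$$2B\le(0.4+O(\varepsilon))\,n_0<0.45\,n_0 .$$

By (11), $f_1<0$ throughout this phase.

About $\sqrt\varepsilon\,n/5$ applicants of type 0 arrive in this phase, so at least one of them is rejected. At that moment (11) gives $B<-0.9n_1$. From then on $B\le-n_1/2$, so $f_1<0$ for as long as $f_{-1}\ge0$.

If $f_{-1}$ stayed nonnegative forever, every applicant of type $-1$ would be hired and $y_{-1}$ would converge to $-3/8$. This contradicts (12). So there is a first time at which $f_{-1}<0$. One record moves $y_{-1}$ by $O(1/n)$, so (12) shows that $|f_{-1}|=O(\varepsilon^2)$ at that time. Hence, for small $\varepsilon$,

$$n_0|f_{-1}|=O(\varepsilon^3n)<n_1\le-2B .$$

By (11), $f_1<0$, and therefore $f_0=(f_{-1}+f_1)/2<0$ as well. All three types are now rejected. No further records are created, so they are rejected forever. □
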